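\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\N}{\mathbf{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Rank Consistency under Label Noise by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal regression models can be trained on noisy labels by replacing the
loss with an unbiased estimator of it. Garg and Manwani showed that the
corrected cross-entropy and hinge losses are rank consistent: minimizing
their risk yields ordered thresholds. We prove this in one paragraph, for
both losses at once. The clean loss is a symmetric function of the
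thresholds minus the sum of the first few terms of a list, and sorting puts
the largest terms first. The proof needs neither a partition of the examples
nor a sequence of exchanges, and it does not assume the noise-free theorem.
It also bounds the disorder of approximate minimizers.
\end{abstract}

\section{Introduction}
In ordinal regression the label to be predicted is a position on a finite
scale, such as a product rating or the stage of a disease. A standard model
computes one real score and compares it with a list of thresholds. These
comparisons are coherent when the thresholds are ordered. A loss is called
\emph{rank consistent} if minimizing its risk produces this order with no
constraint imposed.

For clean labels the property is well understood. Chu and Keerthi \cite{ck}
establish it for the hinge loss by comparing the slopes of the objectives of
consecutive thresholds. Li and Lin \cite{ll} treat nonincreasing margin
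losses. They exchange two adjacent thresholds and examine separately the
labels below, between and above them. Cao et al.\ \cite{cao} use the same
three groups of labels for cross-entropy. Yamasaki and Tanaka \cite{yt} give a
general sufficient condition on the margin loss $\phi$, namely monotonicity of
$\phi(-t)-\phi(t)$. They also distinguish the existence of an ordered minimizer
from the ordering of all minimizers.

For noisy labels, Natarajan et al.\ \cite{nat} and Patrini et al.\
\cite{pat17} correct the loss using the inverse of the noise matrix. Garg and
Manwani \cite{gm} bring this method to ordinal regression. Their main result
\cite[Theorem~1]{gm} is that the corrected losses $\tilde l_{CE}$ and
$\tilde l_{IMC}$ are rank consistent. Its proof carries out the three-group
calculation once for each loss, and then passes the outcome through the
inverse noise matrix.

This paper gives a simpler proof by sorting all the thresholds at once.
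Sorting is a familiar way to repair monotone estimates. Chernozhukov et al.\
\cite{cfg} justify it by the rearrangement inequality of Lorentz \cite{lor},
and Fakoor et al.\ \cite{fak} show, by following bubble sort, that it cannot
increase the pinball loss. In the present problem no rearrangement theorem is
needed. It is enough that, among all choices of $m$ terms from a list, the $m$
largest have the largest sum.

\subsection*{Contributions}
\begin{enumerate}
\item We give one short, self-contained proof that $\tilde l_{CE}$ and
$\tilde l_{IMC}$ are rank consistent. It applies to every invertible noise
matrix and every family of score functions.
\item We read off from the proof a bound for approximate minimizers, and we
give examples showing that the qualifications in the theorem are necessary.
\item We recover the result of \cite{gm} on stochastic gradient descent (SGD)
for $\tilde l_{CE}$, and we show that its analogue for $\tilde l_{IMC}$ fails.
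\end{enumerate}

\section{Ordinal Regression}
Let $(\x,y)$ have distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$,
and put $p_k=P(y=k)$. A model consists of a score $g:\mathcal X\to\R$ from some
family $\mathcal G$ and thresholds $\bb\in\R^{K-1}$. Throughout we write
\[
u_i=g(\x)+b_i,\qquad 1\le i\le K-1 .
\]
The model predicts the rank $f(\x)=1+\sum_{i=1}^{K-1}\I_{\{u_i>0\}}$. We call
$\bb$ \emph{ordered} if $b_1\ge\dots\ge b_{K-1}$, and write $\bb^\downarrow$ for
the ordered vector with the same entries as $\bb$. Replacing $\bb$ by
$\bb^\downarrow$ does not change $f$.

\subsection{Loss Functions}
Both losses have the all-threshold form \cite{rs}
\begin{equation}\label{eq:loss}
l(g(\x),\bb,y)=\sum_{i=1}^{y-1}\phi(u_i)+\sum_{i=y}^{K-1}\phi(-u_i).
\end{equation}
\begin{enumerate}
\item $l_{IMC}$: the implicit-constraint loss has $\phi(t)=[1-t]_+$, where
$[a]_+=\max\{a,0\}$.
\item $l_{CE}$: the cross-entropy loss has $\phi(t)=\log(1+e^{-t})$. With
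$\sigma(t)=1/(1+e^{-t})$, this means $\phi(t)=-\log\sigma(t)$ and
$\phi(-t)=-\log(1-\sigma(t))$.
\end{enumerate}

\section{Label Noise Setting}
The learner sees a label $\tilde y$ in place of $y$, where
$P(\tilde y=j\mid \x,\,y=k)=\N_{(k,j)}$. We ask only that the noise matrix $\N$
be invertible. One instance is the inversely decaying noise of \cite{gm}, with
$\N_{(k,j)}=\rho_k/|k-j|$ for $j\ne k$ and all diagonal entries above $1/2$.

The corrected loss and its risk are
\[
\tilde l(g(\x),\bb,j)=\sum_{k=1}^K\N^{-1}_{(j,k)}\,l(g(\x),\bb,k),
\qquad
\tilde R(g,\bb)=\E\big[\tilde l(g(\x),\bb,\tilde y)\big].
\]
We take the risk to be well defined and finite on $\mathcal G$. Whether this
holds does not depend on $\bb$, since $\phi$ is Lipschitz. The correction is
unbiased by construction \cite{nat,pat17}:
\begin{equation}\label{eq:unbiased}
\E\big[\tilde l(g(\x),\bb,\tilde y)\mid\x,y\big]
=\sum_{k=1}^K(\N\N^{-1})_{(y,k)}\,l(g(\x),\bb,k)=l(g(\x),\bb,y).
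\end{equation}

As in the proof given in \cite{gm}, rank consistency concerns the risk
averaged over the label noise. The distribution $\mathcal D$ is arbitrary. It
may be the population distribution or the empirical distribution of a clean
training set.

\section{Ordered Thresholds in the Presence of Label Noise}

\subsection{Rank Consistency of the Corrected Losses}

\begin{theorem}\label{thm:main}
Let $l$ be $l_{CE}$ or $l_{IMC}$, and let $(g,\bb)$ minimize $\tilde R$ over
$\mathcal G\times\R^{K-1}$. Then:
\begin{enumerate}
\item[(a)] The ordered model $(g,\bb^\downarrow)$ is also a minimizer.
\item[(b)] $b_{k-1}\ge b_k$ for every $k\in\{2,\dots,K-1\}$ with $p_k>0$. In
particular, $\bb$ itself is ordered if every class has positive probability.
\item[(c)] For $l_{CE}$, the vector $\bb$ is ordered even if some classes have
probability zero.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. The same argument measures
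how much sorting gains, whether or not a minimizer exists.

\begin{corollary}\label{cor:gap}
For both losses, all $g\in\mathcal G$ and all $\bb\in\R^{K-1}$,
\[
\tilde R(g,\bb)-\tilde R(g,\bb^\downarrow)\;\ge\;
\sum_{k=2}^{K-1}p_k\,[b_k-b_{k-1}]_+ .
\]
Hence the sum on the right is at most $\varepsilon$ for any model whose risk is
within $\varepsilon$ of the infimum.
\end{corollary}

The corollary is proved in Appendix~\ref{app:gap}.

The one-line statement in \cite{gm} mentions neither the condition $p_k>0$ nor
the average over the noise, but its proof uses both. It finds that an exchange
changes the averaged risk by a negative multiple of a class probability, which
contradicts optimality only if that probability is positive. The next two
examples show that Theorem~\ref{thm:main} loses nothing by making these points
explicit.

\begin{example}[$\tilde l_{IMC}$ needs $p_k>0$ in (b)]
Let $K=3$, let $\x$ be constant, and let $(p_1,p_2,p_3)=(\frac12,0,\frac12)$. By
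\eqref{eq:unbiased},
\[
\tilde R(g,\bb)=\tfrac12\sum_{i=1}^2\big([1-u_i]_++[1+u_i]_+\big)\ge2,
\]
with equality for all $(u_1,u_2)\in[-1,1]^2$. So some minimizers have $b_1<b_2$.
\end{example}

\begin{example}[both losses need the average over the noise]\label{ex:sample}
Take $K=3$ and inversely decaying noise with $\rho_k=0.2$, so that
\[
\N=\begin{bmatrix}0.7&0.2&0.1\\0.2&0.6&0.2\\0.1&0.2&0.7\end{bmatrix},
\qquad (4,-1,4)\,\N=(3,1,3).
\]
Suppose seven examples share one input $\x$, and the noisy labels $1,2,3$ occur
$3,1,3$ times. This has positive probability whatever the clean labels are.
The total corrected loss on this sample is
\begin{align*}
&4\,l(g(\x),\bb,1)-l(g(\x),\bb,2)+4\,l(g(\x),\bb,3)\\
&\qquad=\big[3\phi(u_1)+4\phi(-u_1)\big]+\big[4\phi(u_2)+3\phi(-u_2)\big].
\end{align*}
Its unique minimizer in $(u_1,u_2)$ is $(-1,1)$ for $l_{IMC}$ and
$(\log\frac34,\log\frac43)$ for $l_{CE}$. In both cases $b_1<b_2$.
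\end{example}

\subsection{Ordering of the Thresholds under SGD}
One SGD step on $(\x,\tilde y)$ with step size $\alpha>0$ moves the thresholds to
$\bb^+=\bb-\alpha\nabla_{\bb}\,\tilde l(g(\x),\bb,\tilde y)$. The following is
Theorem~2 of \cite{gm}, with the step-size bound that appears in its proof.

\begin{theorem}\label{thm:sgd}
For $\tilde l_{CE}$, if $\bb$ is ordered and $\alpha\le4$, then
$\E[\bb^+\mid\x,y]$ is ordered. Hence so is any further average over $\x$ or $y$.
\end{theorem}

See Appendix~\ref{app:sgd} for the proof. Theorem~3 of \cite{gm} asserts the
same conclusion for $\tilde l_{IMC}$, but that assertion fails at every step
size.

\begin{example}
Let $K=3$, $g(\x)=0$, $y=3$ and $\bb=(1+\varepsilon,1-\varepsilon)$, where
$0<\varepsilon<\min\{1,\alpha/2\}$. All hinge terms are differentiable at this
point, and the clean loss has gradient $(0,-1)$. By \eqref{eq:unbiased},
\[
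\E[b_1^+-b_2^+\mid\x,y]=2\varepsilon-\alpha<0 .
\]
The labels $y=1$ and $y=2$ have clean gradients $(1,1)$ and $(0,1)$. If $y$ is
random and $\x$ is constant, the expected gap is therefore
$2\varepsilon-\alpha(p_3-p_2)$. This is again negative when $p_3>p_2$ and
$\varepsilon$ is small. The argument in \cite{gm} misses this because it
evaluates the indicators in the update of $b_{i+1}$ at $b_i$.
\end{example}

\subsection{Discussion}
The proof of Theorem~\ref{thm:main} in \cite{gm} evaluates twelve loss
differences: two replacements, on three groups of labels, for two losses. It
adds a separate strictness argument for the hinge and a calculation with the
entries of $\N^{-1}$.

A shorter route is already available from the literature, by applying
\eqref{eq:unbiased} first and then proving the clean theorem. The shortest
clean proof we know that covers both losses is the exchange argument of
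\cite{ll}. It still requires the analysis of three label groups and a
terminating sequence of exchanges, and it yields part (a). Part (b) needs a
further check of strictness.

Identity \eqref{eq:split} below replaces these steps. It confines the label to
the length of a single sum, so one comparison handles all labels and all
thresholds, and gives (a) and (b) together.

The ingredients have precedents. The monotonicity condition that we use is
that of \cite{yt}, whose Theorem~1 states the clean versions of (a) and (b)
when all classes occur. Separating a margin loss into a label-free part and an
odd part is the loss factorization of \cite{pat16}. The non-strict inequality
is a special case of Lorentz's inequality \cite{lor}, and part (c) rests on the
usual score equation for a logistic intercept. What we contribute is the
direct argument, which invokes none of these results.

\section{Conclusions and Future Work}
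The corrected losses are rank consistent because their risk is the clean risk,
and sorting the thresholds cannot raise the clean loss of any example.
Example~\ref{ex:sample} shows that the conclusion can fail on a single noisy
sample. It would be useful to determine how the probability of such a failure
for $\tilde l_{IMC}$ depends on the sample size and on $\mathcal G$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:unbiased}, $\tilde R$ is the expectation of the clean loss. Put
$\psi(t)=\phi(-t)-\phi(t)$. This equals $t$ for $l_{CE}$ and
$t+\max\{-1,\min\{1,t\}\}$ for $l_{IMC}$, so it is strictly increasing. By
\eqref{eq:loss},
\begin{equation}\label{eq:split}
l(g(\x),\bb,y)=\sum_{i=1}^{K-1}\phi(-u_i)\;-\;\sum_{i=1}^{y-1}\psi(u_i).
\end{equation}
Sorting $\bb$ leaves the first sum unchanged, and turns the second into the sum
of the $y-1$ largest of $\psi(u_1),\dots,\psi(u_{K-1})$. So the loss never
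rises. It falls strictly if $y=k$ and $b_{k-1}<b_k$, because the unsorted second
sum then contains $\psi(u_{k-1})$ and omits the larger term $\psi(u_k)$. Taking
expectations, sorting never raises $\tilde R$, and lowers it if $b_{k-1}<b_k$ for
some $k$ with $p_k>0$. This proves (a) and (b).

For the supplement (c), differentiate \eqref{eq:split} with $\psi(t)=t$:
\begin{equation}\label{eq:grad}
\frac{\partial l_{CE}}{\partial b_i}=\sigma(g(\x)+b_i)-\I_{\{y>i\}} .
\end{equation}
This derivative is bounded, so we may differentiate under the expectation, and
a minimizer satisfies $\E\,\sigma(g(\x)+b_i)=P(y>i)$. The function
$t\mapsto\E\,\sigma(g(\x)+t)$ is strictly increasing and $P(y>i)$ is
nonincreasing in $i$. Hence $\bb$ is ordered. \qed

\section{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
Let $y=k$ with $2\le k\le K-1$. The sum of the $k-1$ largest $\psi(u_i)$ is at
least the sum over the indices $\{1,\dots,k-1\}$, and at least the sum over
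$\{1,\dots,k-2\}\cup\{k\}$. By \eqref{eq:split}, sorting therefore lowers the
loss by at least
\[
[\psi(u_k)-\psi(u_{k-1})]_+\ge[b_k-b_{k-1}]_+ ,
\]
where we used that $\psi(t)-t$ is nondecreasing for both losses. For
$y\in\{1,K\}$ sorting leaves the loss unchanged. Now take expectations. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
The expectation in \eqref{eq:unbiased} is a finite sum, so it commutes with
$\nabla_{\bb}$. By \eqref{eq:grad},
\[
\E[b_i^+\mid\x,y]=\big(b_i-\alpha\,\sigma(g(\x)+b_i)\big)+\alpha\,\I_{\{y>i\}} .
\]
Since $\sigma'\le\frac14$ and $\alpha\le4$, the map
$t\mapsto t-\alpha\,\sigma(g(\x)+t)$ is nondecreasing. As $\bb$ is ordered, both
terms on the right are nonincreasing in $i$. \qed

\end{document}
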